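\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[1]

\begin{document}

\title{How Fast Must the Edge Server Be? Sharp Age-of-Information Thresholds for Zero-Wait Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update can be processed by its source or sent to an edge server. Kuang, Gong, Chen and Ma compared the average age-of-information (AoI) of these two schemes, with zero-wait generation and a first-come-first-served edge server, for independent exponential transmission and computing times. We ask how much faster than the local processor the server must be when the distributions are unknown. Packets are independent and identically distributed with finite second moments, but the two times of one packet may be arbitrarily dependent. If the coefficient of variation of the transmission time is at most that of the computing time, we prove that a five times faster server at load $1/2$ always gives a smaller average AoI than local computing. The factor five cannot be reduced, even if the link rate is tuned to the distribution. When both times are proportional to the packet size, we determine at every load exactly which speedups make remote computing better for all, for some and for no size distributions. In that case a speedup of at most $5/3$ never helps, and this constant is also sharp. For proportional times we further give the best upper bound on the AoI in terms of mean and variance, and an exact formula for exponential sizes.
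\end{abstract}

\section{Introduction}
A camera frame or a voice sample tells a controller nothing until it has been processed. Its age-of-information (AoI) \cite{kaul} therefore includes a computing time. Mobile edge computing (MEC) shortens that time, at the price of a transmission and of a queue at the server. Kuang, Gong, Chen and Ma \cite{kuang} weighed these effects in a two-node tandem whose source follows the zero-wait policy \cite{sun}. For independent exponential times they found the region in which remote computing is fresher than local computing. In that region the server is at least about $2.7$ times faster than the local processor.

The model has since been extended to partial computing and deterministic computing times \cite{kuang2}, to packet replacement \cite{gong} and to several users \cite{tang}. Generation policies that minimize peak AoI were found in \cite{zhu}. In \cite{zou}, transmission and computing times are linked through their means. For general distributions, Inoue et al.\ \cite[Thm.~19 and Rem.~21]{inoue} bounded the AoI of the GI/GI/1 queue, in which packets are fresh on arrival and service times are independent of arrivals. Miguelez et al.\ \cite{miguelez} allowed packets to be already aged on arrival, and bounded the resulting correction through the variance of the inter-departure time. Dependent times are an older subject in the study of delay. Conolly \cite{conolly} solved the exponential queue in which a service time is proportional to the preceding inter-arrival time, and Pinedo and Wolff \cite{pinedo} compared tandems with equal and with independent service times.

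These results do not say which part of the region in \cite{kuang} can be trusted once the distributions change. Independence is a particular concern. If packets differ in size, a packet that is slow to transmit tends to be slow to process. Under zero-wait its transmission time is also its inter-arrival time at the server, so the server is no longer a GI/GI/1 queue. It is not evident that any fixed speedup is then enough. We know of no earlier work on this question.

In this paper we study the \emph{break-even speedup}, at which the two schemes have equal average AoI, for independent and identically distributed (iid) packets with finite second moments. When the transmission time is relatively no more variable than the computing time, we find its exact worst case, at the best link rate, over all joint distributions. This worst case is $5$ for equal variability. When both times are proportional to the packet size, we find the exact range of the break-even speedup at every load, and its value for exponential sizes. The proofs start from Kingman's device of squaring the queueing recursion \cite{kingman}. They also use a level-crossing argument for the covariance singled out in \cite{kuang}, and an extension of the Kantorovich inequality to unbounded random variables.

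\section{Model and Formulation}
\subsection{Local and remote computing}
We keep the two schemes of \cite{kuang} and change only the distributions. In \emph{remote computing}, packet $i$ is generated when the transmission of packet $i-1$ ends. It is transmitted in time $Y_i$, joins an infinite first-come-first-served (FCFS) queue, and is processed by the MEC server in time $S_i$. In \emph{local computing}, packet $i$ is generated when the processing of packet $i-1$ ends, and is processed in time $\kappa S_i$. The \emph{speedup} $\kappa>0$ is the ratio of the two computing capacities. In both schemes the result reaches the destination at once.

The pairs $(Y_i,S_i)$, $i\in\mathbb Z$, are iid copies of a nonnegative pair $(Y,S)$ with positive means and finite second moments. The variables $Y$ and $S$ may be dependent. The load satisfies
\[
\rho=E[S]/E[Y]<1 .
\]
We call the joint law of $(Y/E[Y],S/E[S])$ the \emph{shape}. A change of link rate rescales $Y$, so it changes $\rho$ and keeps the shape. The shape is \emph{proportional} if $S=\rho Y$. This is the case when the packet size is random, while the data rate and the computing time per bit are constant.

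Let $a$ and $b$ be the coefficients of variation of $Y$ and $S$. We measure their relative size by
\begin{equation}\label{eq:theta}
\theta=\sqrt{(3+a^2)/(3+b^2)} .
\end{equation}
Thus $\theta\le1$ means $a\le b$. Both the model of \cite{kuang} and all proportional shapes have $\theta=1$.

\subsection{The break-even speedup}
Let $W_i$ be the waiting time and $T_i$ the system time of packet $i$ at the server, so that
\begin{equation}\label{eq:rec}
W_i=(T_{i-1}-Y_i)^+,\qquad T_i=W_i+S_i .
\end{equation}
We work with the stationary solution
\begin{equation}\label{eq:sup}
T_i=\sup_{k\ge0}\Big\{S_{i-k}+\sum_{j=0}^{k-1}(S_{i-j}-Y_{i-j})\Big\},
\end{equation}
and note that $T_{i-1}$ is independent of $(Y_i,S_i)$.

The AoI is the time since the generation of the latest processed packet. As in \cite{kuang}, the area under the AoI curve splits into trapezoids
\begin{equation}\label{eq:Q}
Q_i=Y_{i-1}T_i+Y_{i-1}Y_i+\tfrac12Y_{i-1}^2,
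\end{equation}
apart from an initial piece and a last triangle $(Y_n+T_n)^2/2$. Lemma~\ref{lem:id} below shows that $Q_i$ is integrable and that the triangle is $o(n)$. By the ergodic theorem, the average AoI of remote computing is
\begin{equation}\label{eq:Ds}
\Delta_s=\Delta_t+\frac{E[Y_0T_1]}{E[Y]},\qquad
\Delta_t=E[Y]+\frac{E[Y^2]}{2E[Y]} .
\end{equation}
Here $\Delta_t$ is the AoI of the link alone. In the same way, the average AoI of local computing is
\begin{equation}\label{eq:Dl}
\Delta_l=\kappa\Delta_c,\qquad \Delta_c=E[S]+\frac{E[S^2]}{2E[S]} .
\end{equation}
By \eqref{eq:theta}, $\Delta_t=\theta^2\Delta_c/\rho$. We define the break-even speedup as
\[
\Gamma=\Delta_s/\Delta_c .
\]
It depends only on the shape and on $\rho$. Remote computing is strictly better than local computing if and only if $\kappa>\Gamma$.

\section{Average AoI and Break-Even Speedup}
We first state the results. We then derive an identity for the average AoI, prove the three theorems, and return to the choice between the two schemes.

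\subsection{Main Results}
Let $\kappa^*(\theta)$ be the supremum of $\inf_{0<\rho<1}\Gamma$ over all shapes with a given $\theta$. This is the speedup needed in the worst case when the link rate may be tuned to the shape.

\begin{theorem}[Arbitrary dependence]\label{thm:gen}
Let $0<\theta\le1$ and $0<\rho\le1/(1+\theta)$. Every shape with this $\theta$ satisfies
\begin{equation}\label{eq:gen}
\Gamma<\frac{\theta^2}{\rho}+2\theta+\frac{\rho}{1-\rho},
\end{equation}
and the right side is the supremum over these shapes. Moreover,
\begin{equation}\label{eq:kstar}
\kappa^*(\theta)=\theta^2+4\theta\qquad(0<\theta\le1),
\end{equation}
and the single load $\rho=\theta/(1+\theta)$ gives $\Gamma<\kappa^*(\theta)$ for all these shapes. For $\theta>1$ we have $\theta^2+4\theta\le\kappa^*(\theta)\le3\theta^2+2$.
\end{theorem}

For proportional shapes we obtain both sides at every load. Put
\[
\gamma_-(\rho)=\frac1\rho+\frac{8\rho}{1+10\rho+\rho^2},\quad
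\gamma_+(\rho)=1+\frac1{\rho(1-\rho)} .
\]

\begin{theorem}[Proportional times]\label{thm:prop}
Let $S=\rho Y$ with $0<\rho<1$, and let $w=b^2/(3+b^2)$. Then
\begin{equation}\label{eq:prop}
\gamma_-(\rho)\le\Gamma\le
\frac1\rho+\frac23+w\Big(\frac43+\frac{\rho}{1-\rho}\Big)<\gamma_+(\rho).
\end{equation}
For each $\rho$, the lower bound is attained by a two-point size distribution. The middle bound is the supremum over size distributions with the given $b$, and $\gamma_+(\rho)$ is the supremum over all size distributions. For given $b$, the supremum of $\inf_\rho\Gamma$ is
\begin{equation}\label{eq:minimax}
\tfrac53+2\sqrt w+\tfrac43w .
\end{equation}
\end{theorem}

The value \eqref{eq:minimax} increases from $5/3$ to $5$ as the variance of the packet size grows.

\begin{theorem}[Exponential sizes]\label{thm:exp}
Let $S=\rho Y$ with $0<\rho<1$, where $Y$ is exponential with rate $\mu_t$. Then
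\begin{equation}\label{eq:exp}
\Delta_s=\frac1{\mu_t}\Big(2\rho+\frac{1-\rho}{\rho^2}+\frac{2\rho-1}{\rho^3}\,L\Big),
\end{equation}
where $L=(1-\rho)\sum_{k\ge1}\rho^k/(1-\rho^k)$.
\end{theorem}

\subsection{An Identity for the Average AoI}
In the proofs we choose the unit of time so that $E[Y]=1$ and $E[S]=\rho$, unless stated otherwise. Let
\[
V_i=\min(Y_i,T_{i-1}),\qquad D_i=\rho Y_i-S_i .
\]
Thus $V_i$ is the work done by the server while packet $i$ is on the link, and $W_i=T_{i-1}-V_i$. The variable $D_i$ has mean zero and vanishes for proportional shapes.

\begin{lemma}\label{lem:id}
We have $E[T_0]<\infty$, $E[V_0]=\rho$, and $(Y_n+T_n)^2/n\to0$ almost surely. Furthermore,
\begin{align}
E[Y_0W_0]&=\frac{E[S^2]-E[V_0^2]+2E[D_0V_0]}{2(1-\rho)},\label{eq:YW}\\
\Delta_s&=\Delta_t+E[YS]+E[Y_0W_0]-\Cov(Y_0,V_1).\label{eq:id}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta=(1-\rho)/2$. By \eqref{eq:sup},
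\[
T_0\le\sum_{k\ge0}(S_{-k}-\delta k)^+
+\sup_{k\ge0}\sum_{j=0}^{k-1}(S_{-j}-Y_{-j}+\delta).
\]
The first term has finite mean because $E[S^2]<\infty$. The second is the maximum of a random walk with negative drift and square-integrable steps, which has finite mean \cite{kw}. So $E[T_0]<\infty$, and $T_0-T_{-1}=S_0-V_0$ gives $E[V_0]=\rho$.

Since $W_iV_i=W_iY_i$, squaring $T_i=W_i+S_i$ and $T_{i-1}=W_i+V_i$ gives
\begin{equation}\label{eq:sq}
T_i^2-T_{i-1}^2=S_i^2-V_i^2-2(1-\rho)Y_iW_i-2D_iW_i .
\end{equation}
Each term on the right is integrable, because $V_i\le Y_i$, $W_i\le T_{i-1}$, and $T_{i-1}$ is independent of $(Y_i,S_i)$. By the ergodic theorem, $T_n^2/n$ converges almost surely to the mean of the right side. By stationarity it converges to $0$ in probability. Hence that mean is zero, and $T_n^2/n\to0$ almost surely. Also $Y_n^2/n\to0$ almost surely, since $E[Y^2]<\infty$. Independence gives $E[D_0T_{-1}]=0$, so $E[D_0W_0]=-E[D_0V_0]$, and \eqref{eq:YW} follows.

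Finally, $T_1=S_0+W_0+S_1-V_1$ and $E[Y_0S_1]=\rho=E[Y_0]E[V_1]$. Substituting in \eqref{eq:Ds} gives \eqref{eq:id}.
\end{proof}

For $v\ge0$ we have $2dv-v^2\le(d^+)^2$. So \eqref{eq:YW} implies
\begin{equation}\label{eq:YWb}
E[Y_0W_0]\le\frac{E[S^2]+E[(D_0^+)^2]}{2(1-\rho)} .
\end{equation}

\subsection{Arbitrary Dependence}
The worst shapes put their variance into rare, very large packets. Two-point laws of this kind are familiar from extremal problems for delay \cite{whitt}. Here the same packets are large for the link and for the server.

\begin{lemma}\label{lem:rare}
Fix $a\ge0$ and $b>0$, define $\theta$ by \eqref{eq:theta}, and let $w=b^2/(3+b^2)$. For small $p>0$ put $\epsilon=\sqrt{p/(1-p)}$. Let $\xi=1/\epsilon$ with probability $p$ and $\xi=-\epsilon$ otherwise, and let $\Gamma_p(\rho)$ be the break-even speedup of the shape $(1+a\xi,1+b\xi)$. As $p\to0$, for every $\rho\in(0,1)$,
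\[
\Gamma_p(\rho)\to g_{a,b}(\rho):=\frac{\theta^2}{\rho}+\frac{2(1+ab)}{3+b^2}+\frac{w\rho}{1-\rho}.
\]
Moreover,
\begin{equation}\label{eq:inf}
\inf_\rho\Gamma_p\to\min_\rho g_{a,b}=\theta^2+2\theta\sqrt w+\frac{2(1+ab)}{3+b^2}.
\end{equation}
\end{lemma}

\begin{proof}
The variable $\xi$ has mean $0$ and variance $1$. So for small $p$ the shape is nonnegative, with coefficients of variation $a$ and $b$. Fix $\rho$. Since
\[
E[T_0]-E[Y^2]=E[Y_0(T_{-1}-Y_0)]\le E[Y_0W_0],
\]
the bound \eqref{eq:YWb} shows that $E[T_0]$ stays bounded as $p\to0$.

Put $v=\rho(1-b\epsilon)$. For small $p$, both $Y_0$ and $T_{-1}$ are at least $v\ge0$, so $0\le V_0-v\le\min(Y_0,T_{-1})$. When $\xi_0=-\epsilon$ we have $Y_0\le1$. Splitting according to the value of $\xi_0$,
\begin{align*}
\Var V_0&\le E[(V_0-v)^2]\\
&\le E[V_0-v]+E[Y_0T_{-1};\,\xi_0=1/\epsilon]\\
&=\rho b\epsilon+p(1+a/\epsilon)E[T_0]\longrightarrow0 .
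\end{align*}
By the Cauchy--Schwarz inequality, $E[D_0V_0]=\Cov(D_0,V_0)$ and $\Cov(Y_0,V_1)$ also tend to zero. Lemma~\ref{lem:id} now gives
\begin{equation}\label{eq:lim}
\Delta_s\to\Delta_t+\rho(1+ab)+\frac{\rho^2b^2}{2(1-\rho)} .
\end{equation}
Dividing by $\Delta_c=\rho(3+b^2)/2$ gives $g_{a,b}(\rho)$.

For any fixed shape, $\Gamma$ is convex in $x=1/\rho$. To see this, take $E[S]=1$ and write $Y_i=x\hat Y_i$. Then $\Delta_c$ is constant, $\Delta_t$ is linear in $x$, and $\Delta_s=\Delta_t+E[\hat Y_0T_1]$, where $T_1$ is a supremum of affine functions of $x$ by \eqref{eq:sup}. Pointwise convergence of finite convex functions on $(1,\infty)$ is uniform on compact intervals. The limit here is $\theta^2x+w/(x-1)$ plus a constant. It has a unique minimizer, $x=1+\sqrt w/\theta$. Fix a compact interval with this point in its interior. For small $p$, $\Gamma_p$ is larger at both endpoints than at this point, so by convexity its infimum is attained in the interval. This proves \eqref{eq:inf}.
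\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write $S=\rho X$, so that $E[X]=1$. Since $E[Y_0V_1]\ge0$, we have $-\Cov(Y_0,V_1)\le\rho$. By \eqref{eq:id} and \eqref{eq:YWb},
\begin{align*}
\Delta_s\le{}&\Delta_t+\rho+\rho E[XY]\\
&+\frac{\rho^2}{2(1-\rho)}\Big(E[X^2]+E\big[((Y-X)^+)^2\big]\Big).
\end{align*}
Take any $\eta\in(0,1]$ with $\rho\eta\le1-\rho$. Then $(Y-X)^+\le|Y-\eta X|$ and $\rho^2/(1-\rho)\le\rho/\eta$. Therefore
\[
\frac{\rho^2((Y-X)^+)^2}{2(1-\rho)}\le\frac{\rho}{2\eta}Y^2-\rho XY+\frac{\rho\eta}{2}X^2 .
\]
The mixed moment cancels, and with it all reference to the dependence:
\[
\Delta_s\le\Delta_t+\rho+\frac\rho\eta\,\frac{E[Y^2]}2
+\Big(\eta+\frac{\rho}{1-\rho}\Big)\frac{\rho E[X^2]}2 .
\]
Now use $E[Y^2]/2=\Delta_t-1$, $\rho\le\rho/\eta$ and $\rho E[X^2]/2<\Delta_c$. After division by $\Delta_c$,
\begin{equation}\label{eq:eta}
\Gamma<\frac{\theta^2}{\rho}+\frac{\theta^2}{\eta}+\eta+\frac{\rho}{1-\rho}.
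\end{equation}
For $\theta\le1$, the choice $\eta=\theta$ gives \eqref{eq:gen}. The load $\rho=\theta/(1+\theta)$ is admissible and makes the right side $\theta^2+4\theta$. For $\theta>1$, the choice $\eta=1$, $\rho=1/2$ gives $3\theta^2+2$.

Conversely, fix any $\theta>0$ and apply Lemma~\ref{lem:rare} with $b$ large and $a^2=\theta^2(3+b^2)-3$. As $b\to\infty$ we have $w\to1$ and $a/b\to\theta$. So $g_{a,b}(\rho)$ tends to the right side of \eqref{eq:gen}, and the minimum in \eqref{eq:inf} tends to $\theta^2+4\theta$.
\end{proof}

\subsection{Proportional Times}
The inter-departure time at the server is $Z_1=Y_1+S_1-V_1$. The last term of \eqref{eq:id} is therefore
\[
-\Cov(Y_0,V_1)=\Cov(Y_0,Z_1).
\]
This is the covariance that \cite{kuang} found to be positive for independent exponential times. For proportional times it is never positive.

\begin{lemma}\label{lem:sign}
If $S=\rho Y$, then $\Cov(Y_0,V_1)\ge0$.
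\end{lemma}

\begin{proof}
For $u\ge0$ let $J_u=\mathbf 1\{T_0>u\}-\mathbf 1\{T_{-1}>u\}$. By \eqref{eq:rec},
\begin{equation}\label{eq:max}
T_0=\max\{T_{-1}-(1-\rho)Y_0,\ \rho Y_0\}.
\end{equation}
If $J_u=1$, then $T_0>T_{-1}$, so $\rho Y_0=T_0>u$. If $J_u=-1$, then $\rho Y_0\le T_0\le u$. Thus $(\rho Y_0-u)J_u\ge0$ always. Stationarity gives $E[J_u]=0$, and hence $E[Y_0J_u]\ge0$.

Let $f(t)=E[\min(Y,t)]=\int_0^tP(Y>u)\,du$. By independence, $E[Y_0V_1]=E[Y_0f(T_0)]$ and $E[Y_0]E[V_1]=E[Y_0f(T_{-1})]$. Consequently
\[
\Cov(Y_0,V_1)=\int_0^\infty P(Y>u)\,E[Y_0J_u]\,du\ge0 .\qedhere
\]
\end{proof}

For the lower bound, note that variable sizes hurt local computing, while they cause no queueing at the server as long as the largest size is at most $1/\rho$ times the smallest. Under that restriction, the Kantorovich inequality \cite{kantorovich} gives $E[Y^2]\le K$ for $E[Y]=1$, where
\[
K=(1+\rho)^2/(4\rho).
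\]
The next lemma removes the restriction. It shows that any further variance must be paid for by waiting.

\begin{lemma}\label{lem:kant}
Let $Y,Y'$ be iid and nonnegative, with mean $1$ and finite second moment. For $0<\rho<1$,
\[
\rho\,(E[Y^2]-K)\le2E[Y(\rho Y-Y')^+].
\]
\end{lemma}

\begin{proof}
Let $U,U'>0$ be iid with the size-biased law $y\,P(Y\in dy)$, and put $F(r)=\rho r-2(\rho r-1)^+$. Then
\[
E[F(U/U')]=E[\rho Y^2-2Y(\rho Y-Y')^+;\,Y'>0].
\]
On the omitted event $Y'=0$ the integrand is $-\rho Y^2\le0$. It therefore suffices to show that $E[F(U/U')]\le\rho K$. Exchanging $U$ and $U'$ and averaging gives
\begin{gather*}
E[F(U/U')]=\rho+E\big[h(|\ln U-\ln U'|)\big],\\
h(u)=\rho(\cosh u-1)-(\rho e^u-1)^+ .
\end{gather*}

Put $d=\ln(1/\rho)$ and $H=h(d)=(1-\rho)^2/2$. On $[0,d]$ the function $h$ is convex with $h(0)=0$, so $h(u)\le Hu/d$. For $u>d$ we have $h'(u)=-\rho\cosh u\le-1/2\le-H/d$, where the last step uses $d\ge1-\rho$. Hence, for all $u\ge0$,
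\[
h(u)\le H\big(1-|u/d-1|\big)\le H\,\mathrm{dist}(u/d,2\mathbb Z).
\]

We finish with the standard device of a randomly shifted grid. Let $\omega$ be uniform on $[0,1)$ and independent of $U,U'$. For real $x,x'$, the integers $\lfloor x+\omega\rfloor$ and $\lfloor x'+\omega\rfloor$ have different parities with probability $\mathrm{dist}(x-x',2\mathbb Z)$. Take $x=(\ln U)/d$ and $x'=(\ln U')/d$. Given $\omega$, the two parities are iid, so they differ with probability at most $1/2$. Thus $E[F(U/U')]\le\rho+H/2=\rho K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Here $a=b$, $D_0=0$ and $\Delta_c=\rho\Delta_t$. By Lemmas~\ref{lem:id} and \ref{lem:sign}, and since $E[V_0^2]\ge\rho^2$,
\[
\Delta_s\le\Delta_t+\rho(1+b^2)+\frac{\rho^2b^2}{2(1-\rho)} .
\]
Divide by $\Delta_c$ and use $2(1+b^2)/(3+b^2)=2/3+4w/3$. This gives the middle bound in \eqref{eq:prop}, which equals $g_{b,b}(\rho)$. For $b>0$, the shapes of Lemma~\ref{lem:rare} with $a=b$ are proportional. They show that the bound is the supremum, and \eqref{eq:inf} gives \eqref{eq:minimax}. For $b=0$ no packet waits, so $\Gamma=1/\rho+2/3$ and both claims are immediate. The middle bound increases strictly to $\gamma_+(\rho)$ as $w\uparrow1$.

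For the lower bound, put $A=1+K/2>1$. Since $W_1\ge(\rho Y_0-Y_1)^+$, Lemma~\ref{lem:kant} gives
\[
E[Y_0W_1]\ge\tfrac\rho2(E[Y^2]-K)^+=\rho(\Delta_t-A)^+ .
\]
By \eqref{eq:Ds},
\[
\Delta_s-\Delta_t\ge\rho\big(1+(\Delta_t-A)^+\big)\ge\rho\Delta_t/A .
\]
Hence $\Gamma\ge1/\rho+1/A=\gamma_-(\rho)$.

To obtain equality, let $Y=(1+\rho)/2$ with probability $1/(1+\rho)$, and $Y=(1+\rho)/(2\rho)$ otherwise. Then $E[Y]=1$ and $E[Y^2]=K$, so $\Delta_t=A$. Also $S_i\le Y_j$ for all $i,j$, so the supremum in \eqref{eq:sup} is attained at $k=0$. Thus $\Delta_s=\Delta_t+\rho$ and $\Gamma=\gamma_-(\rho)$.
\end{proof}

\subsection{Exponential Sizes}
For exponential sizes the server is Conolly's queue, whose waiting-time law is known \cite{conolly}. We rederive the transform relation that we need, and then compute the mixed moment that determines the AoI.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
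Take $\mu_t=1$, write $T=T_{-1}$, and let $\phi(s)=E[e^{-sT}]$. By \eqref{eq:max}, $T_0=T-(1-\rho)Y_0$ if $Y_0<T$, and $T_0=\rho Y_0$ otherwise. Integrating over $Y_0$ gives, for $0<s<1/(1-\rho)$,
\[
\phi(s)=\frac{\phi(s)-\phi(1+\rho s)}{1-(1-\rho)s}+\frac{\phi(1+\rho s)}{1+\rho s}.
\]
This simplifies to
\begin{equation}\label{eq:fe}
\phi(1+\rho s)=(1-\rho)(1+\rho s)\phi(s),
\end{equation}
which extends to $s=0$ by continuity. So $\phi(1)=1-\rho$ and $\phi(1+\rho)=(1-\rho)^2(1+\rho)$.

The function $m=-\phi'/\phi$ is bounded on $[0,1/(1-\rho)]$, and \eqref{eq:fe} gives $m(s)=\rho/(1+\rho s)+\rho\,m(1+\rho s)$. Iterating from $s=0$, through the points $(1-\rho^k)/(1-\rho)$, yields $E[T]=m(0)=L$ and
\[
m(1)=\frac L\rho-1,\qquad m(1+\rho)=\frac{L}{\rho^2}-\frac{1+2\rho}{\rho(1+\rho)} .
\]
Integrating over $Y_0$ again,
\begin{align*}
E[Y_0T_0]&=2\rho+E[T-2+(T+2)e^{-T}]\\
&=L/\rho-(1-\rho),
\end{align*}
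and
\begin{align*}
&E[Y_0e^{-T_0}]
=E\Big[e^{-T}\!\int_0^T\! ye^{-\rho y}dy+\int_T^\infty\! ye^{-(1+\rho)y}dy\Big]\\
&\quad=\frac{\phi(1)}{\rho^2}-\phi(1+\rho)\Big(\frac{1+2\rho}{\rho^2(1+\rho)^2}+\frac{m(1+\rho)}{\rho(1+\rho)}\Big)\\
&\quad=\frac{1-\rho}{\rho^2}-\frac{(1-\rho)^2L}{\rho^3}.
\end{align*}
Finally, $\Delta_t=2$ and $E[T_1\mid Y_0,T_0]=\rho+T_0-1+e^{-T_0}$. So \eqref{eq:Ds} reads $\Delta_s=1+\rho+E[Y_0T_0]+E[Y_0e^{-T_0}]$, which is \eqref{eq:exp}.
\end{proof}

\subsection{Back to the Two Schemes}
\subsubsection{Unknown dependence}
Suppose that $a\le b$. At load $1/2$, \eqref{eq:gen} gives $\Gamma<2\theta^2+2\theta+1\le5$. So a five times faster server at half load is always better than local computing. Since $\kappa^*(1)=5$, for every $\kappa<5$ there is a shape for which local computing is better at every link rate with $\rho<1$. The hypothesis $a\le b$ cannot be dropped, because $\kappa^*(\theta)>5$ for every $\theta>1$. At the other extreme, $\kappa^*(\theta)<1$ when $\theta<\sqrt5-2$. Even a server somewhat slower than the local processor is then guaranteed to win at load $\theta/(1+\theta)$.

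\subsubsection{Unknown size distribution}
For proportional times, Theorem~\ref{thm:prop} replaces the boundary curve of \cite{kuang} by three exact regions.
\begin{itemize}
\item If $\kappa\ge\gamma_+(\rho)$, remote computing is strictly better for every size distribution.
\item If $\kappa\le\gamma_-(\rho)$, it is strictly better for none.
\item Otherwise, each scheme is strictly better for some size distribution.
\end{itemize}
Moreover,
\[
\gamma_-(\rho)-\frac53=\frac{1-\rho}{\rho}-\frac{2(1-\rho)^2}{3(1+10\rho+\rho^2)}
\]
is positive and tends to $0$ as $\rho\uparrow1$. Thus remote computing is strictly better for some load and some size distribution if and only if $\kappa>5/3$.

\section{Numerical Analysis}
Table~\ref{tab} evaluates the formulas above. Its last column uses the result of \cite{kuang} for independent exponential times, which in our notation is
\[
\Gamma=\frac1\rho+\frac12+\frac{\rho(2\rho^2-\rho+1)}{2(1-\rho^2)} .
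\]

\begin{table}[h]
\centering
\caption{Break-even speedup versus load}\label{tab}
\begin{tabular}{c|cccc|c}
\hline
 & \multicolumn{4}{c|}{Proportional times} & Independent\\
$\rho$ & $\gamma_-$ & Exponential & Worst, $b=1$ & $\gamma_+$ & exponential\\
\hline
0.3 & 3.92 & 4.17 & 4.44 & 5.76 & 3.98\\
0.5 & 2.64 & 3.00 & 3.25 & 5.00 & 2.83\\
0.6 & 2.32 & 2.76 & 3.04 & 5.17 & 2.69\\
0.7 & 2.09 & 2.63 & 3.01 & 5.76 & 2.81\\
0.8 & 1.91 & 2.60 & 3.25 & 7.25 & 3.39\\
0.9 & 1.78 & 2.72 & 4.36 & 12.11 & 5.68\\
\hline
\end{tabular}
\end{table}

The two exponential columns have the same marginal distributions and differ only in the dependence. Proportional times give the larger AoI in the first three rows, where the main effect is that a long transmission is followed by a long computation. They give the smaller AoI in the last three rows, where a long transmission lets the queue drain before a long job arrives. Numerically, the two curves cross near $\rho=0.64$, and the best load moves from about $0.61$ to about $0.78$. As $\rho\uparrow1$, comparison of the series with an integral gives $L\sim\ln\frac1{1-\rho}$. The AoI in \eqref{eq:exp} then grows only logarithmically, whereas it grows like $1/(1-\rho)$ for independent times.

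Most of the numerical examples in \cite{kuang} use a $1$~GHz local processor and a $9$~GHz server, that is, $\kappa=9$. The condition $\gamma_+(\rho)\le9$ is equivalent to $|\rho-1/2|\le\sqrt2/4$. With this hardware and proportional times, remote computing is therefore better for every size distribution at all loads from $0.15$ to $0.85$.

\section{Conclusions}
For zero-wait generation and an FCFS edge server, the choice between local and remote computing can often be made without knowing the distributions. If $a\le b$, the worst-case speedup is exactly $\theta^2+4\theta\le5$, with no assumption on the dependence between transmission and computing times. For proportional times, the curves $\gamma_-$ and $\gamma_+$ are the exact limits of the break-even speedup at each load. When the transmission time is the more variable one, Theorem~\ref{thm:gen} determines $\kappa^*(\theta)$ only within a factor of three, and its exact value remains open.

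\end{document}
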